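# A Short Proof of the QuickSync Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A GPS receiver locks on a satellite by finding the cyclic shift of a known code in a noisy signal. The QuickSync algorithm of Hassanieh, Adib, Katabi and Indyk speeds up this search by aliasing the signal. Their main theorem concerns a uniformly random ±1 code of length $n$, white Gaussian noise of variance $\sigma$, and an aliasing factor $p$ dividing $n$. It states that QuickSync, given $p$ blocks of signal, is correct with probability $1-o(1)$ if $\sigma=o(n/\ln n)$ and $p=o(n^{1/6})$.

This paper gives a much shorter proof in the same model. One elementary lemma covers every comparison that the algorithm makes, and a union bound shows that the error probability is at most $2n\,e^{-n/(24(p+\sigma))}$. This implies the original theorem and extends it to $p=o(n/\ln n)$. The same lemma proves the guarantees for the linear-time variant and for the FFT baseline.

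**Keywords** GPS, Synchronization, Aliasing, Random Coding

## 1. INTRODUCTION

To compute its position, a GPS receiver must align each satellite's code with a signal that lies far below the noise floor. The standard method correlates the signal with all $n$ shifts of the code, which takes $O(n\log n)$ time using the FFT [11]. QuickSync [5] works in two cheaper stages. It first aliases the shifts into $n/p$ buckets and finds the strongest bucket. It then tests the $p$ shifts in that bucket. For $p$ of order $\sqrt{\log n}$, this takes $O(n\sqrt{\log n})$ time.

Why does the right bucket win? The proof in [5] splits each bucket value into a code term and a noise term, and rules out four bad events. It uses a Johnson–Lindenstrauss concentration theorem, Chebyshev's inequality, and a count of index tuples in the fourth moment of the aliased autocorrelation. That count is the source of the condition $p=o(n^{1/6})$. The second stage needs a further lemma, with three more events.

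Our proof rests on two observations:

- Within each stage, all candidate vectors have the same length. Hence the chance that a wrong candidate beats the right one is governed by the squared distance between them. No norm or autocorrelation has to be estimated separately.
- A squared distance is a sum of *nonnegative* terms, and we only need it to be large. We may therefore discard terms until the remaining ones are independent. At least a third of them survive.

**Contributions:** In the random-code, Gaussian-noise model of [5], this paper provides:

- A proof of the main theorem [5, Theorem 4.3] from a single lemma. Its tools are Markov's inequality, the Gaussian moment generating function, and the first moments of a sum of independent signs.
- An explicit error bound, which also yields [5, Theorems 4.1 and 4.4] and allows $p$ up to a constant multiple of $n/\ln n$.
- A short separate proof of the converse for the baseline [5, Theorem 4.2].

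## 2. QuickSync

This section restates the problem and the algorithm of [5].

### 2.1 Problem Formulation

The code is a vector $\mathbf c\in\{-1,1\}^n$, whose entries are called *chips*. Its shift by $k$ is $\mathbf c^{(k)}$, where $c^{(k)}_i=c_{(i+k)\bmod n}$. The receiver knows $\mathbf c$ and observes $L$ blocks, each a noisy copy of $\mathbf c^{(t)}$. It must find $t\in\{0,\dots,n-1\}$.

### 2.2 Basics

As in [5], $p$ divides $n$. Put $m=n/p$. For $\mathbf w\in\mathbb R^n$, define its *aliased version* $A\mathbf w$ and its *window* $W\mathbf w$ by

$$(A\mathbf w)_i=\sum_{r=0}^{p-1}w_{i+rm},\qquad (W\mathbf w)_i=w_i,\qquad i=0,\dots,m-1.$$

The vector $A\mathbf c^{(k)}$ is the cyclic shift of $A\mathbf c$ by $k\bmod m$. The $m$-point Fourier transform of $A\mathbf w$ consists of every $p$-th entry of the $n$-point transform of $\mathbf w$.

### 2.3 The Algorithm

**(a) Steps.**

1. **Alias.** Average the $L$ blocks into one block $\mathbf x$, and compute $A\mathbf x$.
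2. **Choose a bucket.** Compute $b_j=A\mathbf c^{(j)}\cdot A\mathbf x$ for $j=0,\dots,m-1$. Choose the $j$ that maximizes $|b_j|$.
3. **Choose a shift.** Among the $p$ shifts $k\equiv j\pmod m$, output the one that maximizes $a_k=W\mathbf c^{(k)}\cdot W\mathbf x$.

The vector $(b_j)$ is a circular correlation of length $m$. It is computed by multiplying one Fourier transform by the conjugate of the other and inverting, which is Steps 2–4 of [5, §3.3(c)].

The *super-linear* variant takes $L=p$, and the *linear-time* variant takes $L=1$. The *baseline* is the case $L=p=1$. All our results hold whether Steps 2 and 3 compare signed values or magnitudes. As in [5], a tie counts as an error.

**(b) Runtime.** Step 1 takes $O(Ln)$ additions and $O(n)$ multiplications. Step 2 takes $n$ additions to alias the code, and $O(m\log m)$ operations for the transforms, for any length $m$ [3]. Step 3 computes $p$ inner products of length $m$, in $O(n)$ operations. In total, the algorithm uses

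$$O(Ln+m\log m)\ \text{operations, of which}\ O(n+m\log m)\ \text{are multiplications.}\tag{1}$$

## 3. GUARANTEES

**(a) Assumptions.** We use the model of [5, §4], which has no Doppler shift. Throughout, $n\ge2$ and $t$ is arbitrary.

1. The chips are independent and uniform in $\{-1,1\}$.
2. The noise samples are independent of each other and of the code. Each is normal with mean zero and *variance* $\sigma$.

**(b) Combining Blocks.** As noted in [5], averaging divides the variance by $L$. Thus

$$\mathbf x=\mathbf c^{(t)}+\mathbf g,\qquad \mathbf g\sim N(0,sI_n),\qquad s=\sigma/L.$$

**(c) Guarantees.** All three algorithms are covered by one bound.

**THEOREM 3.1.** *Under the assumptions above, for every $p$ dividing $n$ and every $L\ge1$, QuickSync errs with probability at most*

$$2n\exp\left(-\frac{n}{24\,p\,(1+\sigma/L)}\right).$$

We begin with the baseline, for which the critical variance has order $n/\ln n$.

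**THEOREM 3.2.** *If $1+\sigma\le n/(48\ln n)$, the baseline errs with probability at most $2/n$. If $\sigma\ge2n/\ln n$, it is correct with probability at most $n^{-1/4}$.*

Next is the main theorem. The super-linear variant, which reads $p$ blocks, tolerates the same order of noise as the baseline does with one block.

**THEOREM 3.3.** *Let $p$ divide $n$, and suppose that $p+\sigma\le n/(48\ln n)$. Then QuickSync with $p$ blocks errs with probability at most $2/n$. For every $p$ dividing $n$, it takes $O(pn+(n/p)\log(n/p))$ time and $O(n+(n/p)\log(n/p))$ multiplications. The time is $O(n\sqrt{\log n})$ when $p=\Theta(\sqrt{\log n})$.*

The last statement concerns the linear-time variant.

**THEOREM 3.4.** *Let $p$ divide $n$, and suppose that $p+p\sigma\le n/(48\ln n)$. Then QuickSync with one block errs with probability at most $2/n$. It takes $O(n+(n/p)\log(n/p))$ time, which is $O(n)$ when $p\ge\log n$.*

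Theorem 4.3 of [5] assumes $\sigma=o(n/\ln n)$, and Theorem 4.4 of [5] assumes $p\sigma=o(n/\ln n)$. Both also assume $p=o(n^{1/6})$. For large $n$, these conditions imply the hypotheses of Theorems 3.3 and 3.4, respectively. So both original theorems follow in full. Likewise, Theorem 3.2 contains Theorems 4.1 and 4.2 of [5].

The proofs are in the Appendix.

## 4. RELATED WORK

The algorithm, the model and the original guarantees are due to Hassanieh, Adib, Katabi and Indyk [5]. QuickSync is also presented in Hassanieh's thesis [6]. We know of no proof of its guarantees other than the original argument. Andoni et al. [2] later found sublinear-time algorithms for shift finding, and Janakiraman et al. [7] applied aliasing to substring matching. Those papers analyze different algorithms.

Romanov, Bendory and Ordentlich [10] study the problem without aliasing and with a Gaussian code. They obtain the sharp threshold $\sigma\sim n/(2\ln n)$ from an autocorrelation bound and the Sudakov–Fernique and Borell–TIS inequalities. We do not seek sharp constants. Zheng and Zhang [12] study a fixed signal in small noise, and also express each pairwise error through the distance between two shifts.

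The individual tools we use are classical. Bounding a pairwise error through a distance, and then averaging over a random code, is the union–Bhattacharyya method of coding theory [4]. The quadratic bound on $e^{-y}$ is a standard route to lower tails of nonnegative sums [1, 9]. Passing to independent subfamilies is a standard way to handle limited dependence [8], and [5] does something similar for the baseline. Our converse is the usual change-of-measure argument. What we add is the observation that these tools reduce both stages of QuickSync to one short calculation.

## 5. CONCLUSION

For a random code in white Gaussian noise, each decision in QuickSync is a comparison between two vectors of equal length whose difference has many independent coordinates. This fact suffices to prove the algorithm correct, and it removes the restriction $p=o(n^{1/6})$. Like the original analysis, ours does not cover the deterministic codes that the satellites actually transmit.

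## 6. REFERENCES

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66(4), 2003.

[2] A. Andoni, H. Hassanieh, P. Indyk, and D. Katabi. Shift finding in sub-linear time. In *SODA*, 2013.

[3] L. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.*, 18(4), 1970.

[4] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[5] H. Hassanieh, F. Adib, D. Katabi, and P. Indyk. Faster GPS via the sparse Fourier transform. In *MobiCom*, 2012.

[6] H. Hassanieh. *The Sparse Fourier Transform: Theory & Practice*. PhD thesis, MIT, 2016.

[7] N. T. Janakiraman, A. Vem, K. R. Narayanan, and J.-F. Chamberland. Sub-string/pattern matching in sub-linear time using a sparse Fourier transform approach. arXiv:1704.07852, 2017.

[8] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3), 2004.

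[9] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4(1), 2003.

[10] E. Romanov, T. Bendory, and O. Ordentlich. Multi-reference alignment in high dimensions: sample complexity and phase transition. arXiv:2007.11482, 2020.

[11] D. Van Nee and A. Coenen. New fast GPS code-acquisition technique using FFT. *Electronics Letters*, 27(2), 1991.

[12] R. Zheng and K. Zhang. Two sharp thresholds in cyclic multireference alignment: shift recovery and SDP tightness. arXiv:2612.24913, 2026.

## APPENDIX

## A. PROOFS

### A.1 Analysis of one comparison

In the following lemma, $\mathbf u$ is the right candidate, $\mathbf v$ is a wrong one, and $\mathbf u+\mathbf h$ is the observation.

**LEMMA A.1.** *Let $q\ge1$, and let $\mathbf u,\mathbf v\in\mathbb R^m$ be functions of the code such that:*

1. *$\|\mathbf u\|=\|\mathbf v\|$ for every code.*
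2. *Each coordinate of $\mathbf d=\mathbf u-\mathbf v$ is a fixed signed sum of $2q$ distinct chips, and shares chips with at most two other coordinates.*

*If $\mathbf h\sim N(0,qsI_m)$ is independent of the code, then*

$$\Pr\big[\mathbf v\cdot(\mathbf u+\mathbf h)\ge\mathbf u\cdot(\mathbf u+\mathbf h)\big]\le e^{-m/(24(1+s))}.$$

PROOF: Equal norms give $\mathbf d\cdot\mathbf u=\|\mathbf d\|^2/2$. So the event in question is $Z\le0$, where $Z=\|\mathbf d\|^2/2+\mathbf d\cdot\mathbf h$. Given the code, $\mathbf d\cdot\mathbf h$ is normal with mean zero and variance $qs\|\mathbf d\|^2$.

Put $\lambda=\frac1{4(1+s)}$ and $\theta=2\lambda/q$, so that $\theta qs\le1/2$. Put $Y_i=d_i^2/(2q)$. Markov's inequality and the Gaussian moment generating function give

$$\Pr[Z\le0]\le E\big[e^{-\theta Z}\big]=E\big[e^{-\frac\theta2(1-\theta qs)\|\mathbf d\|^2}\big]\le E\big[e^{-\frac\theta4\|\mathbf d\|^2}\big]=E\Big[\prod_{i=0}^{m-1}e^{-\lambda Y_i}\Big].\tag{2}$$

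Repeatedly select a remaining coordinate and discard the at most two that share chips with it. This selects at least $m/3$ coordinates. They use disjoint sets of chips, so their $Y_i$ are independent. The discarded factors in (2) are at most $1$ and may be dropped.

A sum of $r$ independent uniform signs has second moment $r$ and fourth moment $r+3r(r-1)\le3r^2$. Hence $E[Y_i]=1$ and $E[Y_i^2]\le3$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $\lambda\le1/4$,

$$E\big[e^{-\lambda Y_i}\big]\le1-\lambda+\tfrac32\lambda^2\le1-\lambda/2\le e^{-\lambda/2}.$$

Therefore (2) is at most $e^{-\lambda m/6}=e^{-m/(24(1+s))}$. □

### A.2 Analysis of the QuickSync algorithm

**Proof of Theorem 3.1.** Let $\tau=t\bmod m$ be the right bucket, and let $\delta=e^{-m/(24(1+s))}$.

*Wrong buckets.* Fix $j\ne\tau$ and a sign $\varepsilon=\pm1$. Take

$$\mathbf u=A\mathbf c^{(t)},\qquad\mathbf v=\varepsilon A\mathbf c^{(j)},\qquad\mathbf h=A\mathbf g,\qquad q=p.$$

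Up to sign, both vectors are cyclic shifts of $A\mathbf c$, so their norms agree. Coordinate $i$ of $\mathbf u-\mathbf v$ is a signed sum of the $2p$ chips whose indices are congruent to $i+\tau$ or $i+j$ modulo $m$. It shares chips only with coordinates $i\pm(j-\tau)\bmod m$. The coordinates of $\mathbf h$ are sums of disjoint sets of $p$ noise samples, so $\mathbf h\sim N(0,psI_m)$. Lemma A.1 gives $\Pr[\varepsilon b_j\ge b_\tau]\le\delta$.

*Wrong shifts in the right bucket.* Fix $k\ne t$ with $k\equiv t\pmod m$, and a sign $\varepsilon$. Take

$$\mathbf u=W\mathbf c^{(t)},\qquad\mathbf v=\varepsilon W\mathbf c^{(k)},\qquad\mathbf h=W\mathbf g,\qquad q=1.$$

Both norms equal $\sqrt m$. The two windows use disjoint chips, because they have length $m$ and their starting points differ by a nonzero multiple of $m$ modulo $n$. Lemma A.1 gives $\Pr[\varepsilon a_k\ge a_t]\le\delta$.

These are $2(m-1)+2(p-1)\le2n$ events in all. If none occurs, then $b_\tau>|b_j|$ for every wrong bucket $j$, and $a_t>|a_k|$ for every wrong shift $k$ in the right bucket. The algorithm then outputs $t$. So it errs with probability at most $2n\delta$, which is the stated bound since $m=n/p$ and $s=\sigma/L$. □

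**Proofs of Theorems 3.3 and 3.4, and the first part of Theorem 3.2.** The quantity $p(1+\sigma/L)$ equals $p+\sigma$ when $L=p$, and $p+p\sigma$ when $L=1$. For the baseline it equals $1+\sigma$. In each case it is at most $n/(48\ln n)$ by hypothesis, so Theorem 3.1 bounds the error by $2ne^{-2\ln n}=2/n$. The operation counts are those of (1). □

### A.3 Tightness of the bounds

Nothing above depends on this subsection.

**The variance (second part of Theorem 3.2).** Fix the code. Let $S_k$ be the set of signals $\mathbf x$ for which shift $k$ is the strict winner of the baseline. Let $Q=N(0,\sigma I_n)$ be the law of pure noise. The sets $S_k$ are disjoint. Rotating $\mathbf x$ permutes them cyclically and preserves $Q$. Hence $Q(S_t)\le1/n$.

The true law of $\mathbf x$ has density $R(\mathbf x)=e^{(2\mathbf c^{(t)}\cdot\mathbf x-n)/(2\sigma)}$ with respect to $Q$, and the Gaussian moment generating function gives $E_Q[R^2]=e^{n/\sigma}$. By Cauchy–Schwarz, for $\sigma\ge2n/\ln n$,

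$$\Pr[\mathbf x\in S_t]=E_Q[R\,\mathbf 1_{S_t}]\le\sqrt{e^{n/\sigma}/n}\le n^{-1/4}.\qquad\square$$

**The aliasing factor.** The range of $p$ in Theorem 3.3 is optimal up to a constant factor, even without noise. The $p$ windows in the right bucket are independent uniform strings of $m$ signs. If the right window equals another one, Step 3 has a tie. So the success probability is at most $(1-2^{-m})^{p-1}$. For $p\ge2n/\log_2n$ we have $2^m\le\sqrt n$, and this bound is at most $e^{-(p-1)/\sqrt n}=o(1)$. □
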